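\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\operatorname*{\mathbb{E}}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{High-Dimensional Foams Cannot Be as Round as Balls:\\
Sharp Constants for Spherical Cubes and Kelvin's Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the least area of a foam in $\R^d$ up to a factor $1+o(1)$ as
$d\to\infty$, in two settings. The cubical foam problem of \citet{FKO} asks for
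the least wall area per cell, $A(d)$, of a tiling by the integer translates of
one shape. The ``spherical cubes'' of \citet{KORW} placed $A(d)$ between about
$2.07\sqrt d$ and $6.28\sqrt d$. We prove that $A(d)=(1+o(1))\pi\sqrt{2d}$.
Kelvin's problem asks the same question for arbitrary partitions into cells of
unit volume. We prove that its answer is $(1+o(1))\sqrt{\pi e d}$, and that the
Voronoi cells of a random lattice attain this value. Thus the cells of a best
possible foam have asymptotically $\sqrt2$ times the surface area of a ball. The
lower bounds treat a cell as a noise distribution that is nearly invariant under
small translations, as in the work of \citet{BDMZ} on random smoothing. They
combine Fisher information estimates with the Gaussian multi-bubble theorem of
\citet{MN}.
\end{abstract}

\section{Introduction}

Dividing space into cells with as little wall area as possible is an old problem
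in geometry and physics \citep{Kelvin,WP,Hales}. Its high-dimensional version
has become important in computer science, where a partition is a rule for
rounding vectors and the wall area measures how often nearby vectors are rounded
differently. Such partitions appear in parallel repetition \citep{FKO,Raz}, in
noise-resistant rounding \citep{KORW}, and in replicable statistics
\citep{HIKLY}.

The standard lower bound considers one cell at a time. A cell of unit volume has
at least the surface area of a ball of unit volume, which is
$(1+o(1))\sqrt{2\pi e d}$. Every wall is shared by two cells, so the wall area
per cell is at least
\begin{equation}\label{eq:ball}
(1+o(1))\sqrt{\pi e d/2}\approx 2.07\sqrt d .
\end{equation}
This bound ignores the requirement that the cells fit together.

\medskip
\noindent\textbf{Open problems on foams.}
The first question we study was posed by \citet{FKO}.
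\begin{center}
\emph{What is the least wall area per cell, $A(d)$, of a tiling of $\R^d$\\
by the $\Z^d$-translates of a single shape?}
\end{center}
The cube gives $A(d)\le d$. \citet{KORW} proved that $A(d)\le2\pi\sqrt d$, and
\citet{AK} gave another proof of the same bound. This settled the order of
growth and left a gap of a factor of about $3.04$ to \eqref{eq:ball}.

The second question is the problem of \citet{Kelvin}, in which the cells are only
required to have unit volume. We write $K(d)$ for its answer. It is known exactly
for $d=2$ \citep{Hales} and for no larger $d$. In high dimensions, the Voronoi
cells of dense lattices come within a factor $2+o(1)$ of \eqref{eq:ball}. To our
knowledge, the leading constant has not been determined for either problem, and
\eqref{eq:ball} was the best asymptotic lower bound for both.

\medskip
\noindent\textbf{Preliminaries.}
We write $|D|$ for the volume of a Borel set $D\subseteq\R^d$, $|\nabla\one_D|$
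for its perimeter measure, and $\Per(D)$ for the total mass of that measure
\citep{AFP}. For piecewise smooth sets, $\Per(D)$ is the usual surface area. The
uniform distribution on $D$ is $\cU_D$, its translate by $v$ is $\cU_D+v$, and
$\TV$ is total variation distance. The density of $N(0,tI)$ is $\varphi_t$, and
$G$ denotes a standard Gaussian vector. The Fisher information of a density $g$
is $I(g)=\int\norm{\nabla g}^2/g$. Logarithms are natural, and $C$ denotes an
absolute constant that may change from line to line.

\begin{definition}[foams and their area]
A \emph{foam} with period lattice $\Lambda\subset\R^d$ is a finite or countable
family of Borel sets $D_i$ of positive volume whose translates $D_i+\lambda$,
$\lambda\in\Lambda$, partition $\R^d$ up to a null set. These translates are the
\emph{cells}; they need not be connected. The \emph{area} of the foam is its wall
area per unit volume,
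\[
\frac{1}{2\det\Lambda}\sum_i\Per(D_i).
\]
A foam is \emph{cubical} if $\Lambda=\Z^d$ and the family consists of one set.
\end{definition}

So $A(d)$ is the infimum of the area over cubical foams, and $K(d)$ is the infimum
over foams whose cells have volume one. Corollary~\ref{cor:aperiodic} below
covers partitions that are not periodic.

\subsection{Our results}

Our starting point is that a cell of small surface area is a noise distribution
that changes little under small translations. The following standard identity
makes this precise. Its proof is recalled in Appendix~\ref{app:tv}.

\begin{lemma}\label{lem:tv}
For every Borel set $D\subset\R^d$ of volume one,
\[
\frac12\Per(D)=\sqrt{\frac\pi2}\;\E_G\ \lim_{s\downarrow0}
\frac{\TV(\cU_D,\,\cU_D+sG)}{s},
\]
where both sides may be infinite.
\end{lemma}

\paragraph{The cubical foam constant.}
Our first theorem gives the asymptotic value of $A(d)$, which is about
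$4.44\sqrt d$. It improves both of the earlier bounds.

\begin{theorem}[cubical foams]\label{thm:cubical}
For every $d\ge1$,
\[
\bigl(1-Cd^{-1/6}\bigr)\,\pi\sqrt{2d}\ \le\ A(d)\ \le\ \pi\sqrt{2d}.
\]
The upper bound is achieved by a bounded cell that is described by finitely many
real-analytic inequalities.
\end{theorem}

A cubical foam is the same thing as a rounding map $\ell:\R^d\to\Z^d$ that
commutes with integer translations. For $x$ uniform in $[0,1)^d$, the theorem and
Lemma~\ref{lem:tv} say that the least possible value of
$\lim_{s\downarrow0}\Pr[\ell(x+sG)\ne\ell(x)]/s$ is $(2+o(1))\sqrt{\pi d}$.

\paragraph{Kelvin's problem in high dimensions.}
Without the cubic lattice, the answer drops to about $2.92\sqrt d$. This exceeds
the ball bound \eqref{eq:ball} by a factor of $\sqrt2$.

\begin{theorem}[Kelvin's problem]\label{thm:kelvin}
Every foam in $\R^d$ whose cells have volume at most one has area at least
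$(1-Cd^{-1/6})\sqrt{\pi e d}$. Conversely, with probability tending to one as
$d\to\infty$, the Voronoi cells of a Haar-random lattice of determinant one form a
foam of area at most $(1+Cd^{-1/3})\sqrt{\pi e d}$. In particular,
\[
K(d)=(1+o(1))\sqrt{\pi e d}.
\]
\end{theorem}

In three dimensions, curved walls and several cell shapes improve on Kelvin's
lattice of truncated octahedra \citep{WP}. Theorem~\ref{thm:kelvin} shows that
these freedoms do not affect the leading term in high dimensions, since
translates of one convex polytope already attain it. Giving up periodicity does
not help either.

\begin{corollary}\label{cor:aperiodic}
Let $(E_i)$ be any countable Borel partition of $\R^d$ into sets of volume at most
one, and let $Q_L$ be an open cube of side $L$. Then
\[
\frac{1}{2L^d}\sum_i|\nabla\one_{E_i}|(Q_L)\ \ge\
\bigl(1-Cd^{-1/6}\bigr)\sqrt{\pi e d}-\frac dL .
\]
\end{corollary}

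\subsection{Technical overview}

\noindent\textbf{Translation invariance forces spreading.}
\citet{BDMZ} showed that a distribution that is nearly invariant under
translations must be spread out. They prove this on the line, by comparing the
masses of the translates of an interval, and then add up orthogonal directions
with the Pythagorean theorem. Our argument is similar but runs in the opposite direction. The
cell of a cubical foam contains only one point of each coset of $\Z^d$, so it
cannot be spread out along any coordinate axis. Each of the $d$ axes therefore
contributes to its sensitivity to translations.

\medskip
\noindent\textbf{Warm-up: one dimension.}
To obtain sharp constants, we measure sensitivity by Fisher information. We
measure spreading by the entropy of the integer part of a sample given its
fractional part. If this entropy is zero, the distribution lives on a set of
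length at most one, and Wirtinger's inequality bounds the Fisher information
below by $4\pi^2$. Lemma~\ref{lem:1d} shows that the bound is stable when the
entropy is small.

\medskip
\noindent\textbf{Extension to $d$ dimensions.}
The Fisher informations of the $d$ coordinate directions add up to the total
Fisher information. Their conditional entropies add up to at most the total
entropy. Hence entropy $o(d)$ forces Fisher information at least
$(4\pi^2-o(1))d$. This tolerance lets us apply the bound after smoothing the cell
with Gaussian noise of variance $t=d^{-1/2}$. We deduce that a randomly centered
Gaussian of variance $t$ puts almost all of its mass in cells whose Gaussian
measure is at most $e^{-k}$, where $k\approx2\pi^2dt$.

\medskip
\noindent\textbf{Many small cells cost a factor $\sqrt2$.}
A single set of standard Gaussian measure $e^{-k}$ needs perimeter about
$\sqrt{2k}$ per unit of measure. A partition into such sets needs $\sqrt2$ times
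as much. This follows from the Gaussian multi-bubble theorem, and it is the step
that uses the way cells fit together. Averaging over the center of the Gaussian
recovers the Euclidean area, which is therefore at least about
$\sqrt{k/t}\approx\pi\sqrt{2d}$.

\medskip
\noindent\textbf{Summary of our techniques.}
If the constraint on the cells forces Fisher information $\kappa d$, then the area
is at least about $\sqrt{\kappa d/2}$. The cubic lattice forces $\kappa=4\pi^2$.
A volume constraint forces $\kappa=2\pi e$, by Stam's inequality. The matching
constructions exhibit the same factor $\sqrt2$: across a typical wall, the two
cells pull in nearly orthogonal directions.

\section{Related Works}

\noindent\textbf{Foams.}
\citet{Choe} solved the cubical problem for $d=2$. The construction of
\citet{KORW} grew out of the counterexample of \citet{Raz} to strong parallel
repetition. It applies correlated rejection sampling to the density
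$\prod_j2\sin^2(\pi x_j)$. \citet{BM} studied permutation-symmetric cells, and
\citet{NR} studied convex ones. For Kelvin's problem, the upper bound of twice
\eqref{eq:ball} follows from the Minkowski--Hlawka theorem; see, for example,
\citet{CN}. The mean wall area of the Poisson--Voronoi tessellation is classical
\citep{Moller} and is asymptotic to $\sqrt{\pi ed}$, although its cells have
unequal volumes. The main content of Theorem~\ref{thm:kelvin} is thus the lower
bound.

\medskip
\noindent\textbf{Random smoothing.}
For $p\ge2$, \citet{BDMZ} proved that noise $\eta$ whose law moves by at most
$\delta$ in total variation under all shifts of $\ell_p$ norm at most $\epsilon$
has $\E\norm{\eta}_2^2=\Omega(\epsilon^2d^{2-2/p}(1-\delta)/\delta^2)$. The
structure of their proof resembles that of Lemma~\ref{lem:1d} and Corollary~\ref{cor:dd}. We
do not use their inequality itself, whose constants are not sharp.

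\medskip
\noindent\textbf{Gaussian isoperimetry.}
The \emph{Gaussian area} of a partition $(\Omega_i)$ of $\R^n$ is
$\frac12\sum_i\int\varphi_1\,d|\nabla\one_{\Omega_i}|$. Our lower bounds rely on
the following theorem.

\begin{theorem}[Gaussian multi-bubble theorem of \citet{MN}]\label{thm:MN}
Let $2\le m\le n+1$, and let $v_1,\dots,v_m>0$ sum to one. Among all Borel
partitions of $\R^n$ into $m$ sets of standard Gaussian measures $v_1,\dots,v_m$,
the least Gaussian area is attained by the Voronoi cells of $m$ equidistant
points.
\end{theorem}

We also use the inequality of \citet{Stam}, in its $d$-dimensional form
\citep{Carlen}. If $g$ is a density on $\R^d$ with $\sqrt g\in H^1(\R^d)$ and
finite entropy $h(g)=-\int g\log g$, then
\begin{equation}\label{eq:stam}
I(g)\ge2\pi e\,d\,e^{-2h(g)/d}.
\end{equation}
Differentiating an $L^q$ norm along a semigroup, and deducing isoperimetry from
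the result, are ideas of \citet{Gross} and \citet{Ledoux}.

\medskip
\noindent\textbf{Couplings and random lattices.}
Our cubical construction keeps the density of \citet{KORW} and replaces rejection
sampling by a race of exponential clocks. That coupling is well known
\citep{BNS,AS,LA}. For random lattices we use the mean value formula of
\citet{Siegel}: if $d\ge2$, $\Lambda$ is a Haar-random lattice of determinant one,
and $F\ge0$ is measurable, then
\begin{equation}\label{eq:siegel}
\E\sum_{\lambda\in\Lambda\setminus\{0\}}F(\lambda)=\int_{\R^d}F .
\end{equation}
The second-moment computation in Section~\ref{sec:voronoi} is a standard use of
this formula.

\section{Analysis of Main Results}

This section proves the two lower bounds. The upper bounds are proved in
Section~\ref{sec:constructions}.

\subsection{Analysis of Theorem \ref{thm:cubical}}

Let $X$ have a positive density $g$ on $\R^d$. Write $X=N+U$ with $N\in\Z^d$ and
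$U\in[0,1)^d$. We measure how far $g$ spreads over integer translates by the
conditional Shannon entropy
\[
H(g)=H(N\mid U)=\int g(x)\log\frac{\sum_{\lambda\in\Z^d}g(x+\lambda)}{g(x)}\,dx .
\]

\paragraph{One-dimensional results.}
We first show that on the line, little spreading implies large Fisher
information.

\begin{lemma}\label{lem:1d}
Every positive $C^1$ density $g$ on $\R$ satisfies
$I(g)\ge4\pi^2\bigl(1-7H(g)^{1/3}\bigr)$.
\end{lemma}

\begin{proof}
Put $w=\sqrt g$, so that $\norm{w}_2=1$ and $I(g)=4\norm{w'}_2^2$. Let
\[
E=\Bigl\{x: g(x)>\tfrac12\sum_{n\in\Z}g(x+n)\Bigr\},\qquad
\mu=\int_{\R\setminus E}g .
\]
No two distinct points of $E$ differ by an integer, so $|E|\le1$ and
$0<\mu\le1$. Outside $E$ the logarithm in the definition of $H(g)$ is at least
$\log2$, so $\mu\le H(g)/\log2$.

Set $\tau=\mu^{1/3}$ and $\psi=(w-\tau)_+$. The open set $\{w>\tau\}$ has measure
at most $|E|+\mu/\tau^2\le1+\tau$. Each of its components is therefore an interval
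of length at most $1+\tau$, and $\psi$ vanishes at the endpoints. Wirtinger's
inequality on each component gives
\[
\norm{w'}_2\ge\norm{\psi'}_2\ge\frac{\pi}{1+\tau}\norm{\psi}_2 .
\]
Moreover, $\norm{w-\psi}_2^2=\int\min(w,\tau)^2\le\tau^2|E|+\mu\le2\tau^2$. Hence
\[
\norm{w'}_2\ge\pi\,\frac{1-\sqrt2\,\tau}{1+\tau}\ge\pi(1-3\tau).
\]
It follows that $I(g)\ge4\pi^2(1-3\tau)_+^2\ge4\pi^2(1-6\tau)$. Finally,
$6\tau\le6(H(g)/\log2)^{1/3}\le7H(g)^{1/3}$.
\end{proof}

\paragraph{Extension to the $d$-dimensional case.}
We now add up the coordinate directions.

\begin{corollary}\label{cor:dd}
Every positive $C^1$ density $g$ on $\R^d$ satisfies
\[
I(g)\ge4\pi^2d\,\Bigl(1-7\bigl(H(g)/d\bigr)^{1/3}\Bigr).
\]
\end{corollary}

\begin{proof}
Let $X_{-j}$ and $N_{-j}$ denote $X$ and $N$ with coordinate $j$ removed, and put
$H_j=H(N_j\mid U,N_{-j})$. For almost every value of $X_{-j}$, the conditional
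density of $X_j$ is positive and $C^1$. Its Fisher information has mean
$\E(\partial_j\log g(X))^2$, and its value of $H$ has mean $H_j$.
Lemma~\ref{lem:1d} and Jensen's inequality give
\[
\E\bigl(\partial_j\log g(X)\bigr)^2\ge4\pi^2\bigl(1-7H_j^{1/3}\bigr).
\]
The left sides sum to $I(g)$ by the Pythagorean theorem. Conditioning reduces
entropy, so the chain rule gives
\[
\sum_jH_j\le\sum_jH(N_j\mid U,N_1,\dots,N_{j-1})=H(g).
\]
By concavity, $\sum_jH_j^{1/3}\le d\,(H(g)/d)^{1/3}$.
\end{proof}

\paragraph{Smoothing a cell.}
For a Borel set $D$ with $0<|D|<\infty$, an exponent $q\in(1,2]$, and $t>0$, define
\[
f_t=\one_D*\varphi_t,\qquad Z(t)=\int f_t^q,\qquad g_t=\frac{f_t^q}{Z(t)},\qquad
R(t)=\frac1{q-1}\log\frac{|D|}{Z(t)} .
\]
The number $f_t(y)$ is the measure of $D$ under $N(y,tI)$. Since $0<f_t\le1$ and
$\int f_t=|D|$, we have $R(t)\ge0$.

\begin{lemma}\label{lem:heat}
For all $t>0$ we have $R'(t)=I(g_t)/(2q)<\infty$ and
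$\int g_t\log(1/f_t)\le R(t)$.
\end{lemma}

\begin{proof}
The map $t\mapsto f_t$ is continuously differentiable into $L^q$, with derivative
$\frac12\Delta f_t$. Therefore
\[
Z'(t)=\frac q2\int f_t^{q-1}\Delta f_t
=-\frac{q(q-1)}2\int f_t^{q-2}\norm{\nabla f_t}^2
=-\frac{q-1}{2q}\,Z(t)\,I(g_t).
\]
To justify the integration by parts, insert cutoffs $\chi(x/n)$ that increase to
one, and use that $f_t^{q-1}$ is bounded and that $\nabla f_t$ and $\Delta f_t$ are
integrable. This proves the first claim. For the second, Jensen's inequality
gives
\[
(q-1)\int g_t\log(1/f_t)\le\log\int g_tf_t^{1-q}=\log\frac{|D|}{Z(t)}.\qedhere
\]
\end{proof}

Both lower bounds use the same property of a cell. We call $D$
\emph{$\kappa$-sensitive} if
\begin{equation}\label{eq:sensitive}
I(g_t)\ge\kappa d\,\Bigl(1-9\bigl(R(t)/d\bigr)^{1/3}\Bigr)
\qquad\text{for all }t>0\text{ and }q\in(1,2].
\end{equation}

\begin{lemma}\label{lem:cubicalsensitive}
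The cell of a cubical foam is $4\pi^2$-sensitive.
\end{lemma}

\begin{proof}
The integer translates of $D$ partition $\R^d$, so
$\sum_\lambda f_t(x+\lambda)=1$ and hence $\sum_\lambda f_t(x+\lambda)^q\le1$. By
Lemma~\ref{lem:heat},
\[
H(g_t)=\int g_t(x)\log\frac{\sum_\lambda f_t(x+\lambda)^q}{f_t(x)^q}\,dx
\le q\int g_t\log(1/f_t)\le2R(t).
\]
Now apply Corollary~\ref{cor:dd} to $g_t$, and note that $7\cdot2^{1/3}<9$.
\end{proof}

The next lemma shows that a sensitive cell is very thinly spread after smoothing.

\begin{lemma}\label{lem:tail}
Let $D$ be $\kappa$-sensitive with $1\le\kappa\le4\pi^2$, and suppose that
$\epsilon=d^{-1/6}<1/27$. Put $t=\epsilon^3$ and
$k=\frac12\kappa dt\,(1-27\epsilon)$. Then
\[
\int f_t\,\one\{f_t>e^{-k}\}\le|D|\,e^{-d^{1/6}/2}.
\]
\end{lemma}

\begin{proof}
Take $q=1+\epsilon$. We claim that
\begin{equation}\label{eq:R}
R(t)\ge\tfrac12\kappa dt\,(1-26\epsilon).
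\end{equation}
This is clear if $R(t)\ge\kappa dt/2$. Otherwise, since $R$ is nondecreasing, every
$s\in(0,t]$ satisfies
$9(R(s)/d)^{1/3}\le9(2\pi^2)^{1/3}\epsilon\le25\epsilon$. Then
Lemma~\ref{lem:heat} and \eqref{eq:sensitive} give
\[
R'(s)\ge\frac{\kappa d\,(1-25\epsilon)}{2(1+\epsilon)}
\ge\frac{\kappa d}{2}(1-26\epsilon).
\]
Integrating over $(0,t]$ and using $R\ge0$ proves \eqref{eq:R}. Consequently,
\[
\int f_t\,\one\{f_t>e^{-k}\}\le e^{\epsilon k}Z(t)=|D|\,e^{-\epsilon(R(t)-k)}
\le|D|\,e^{-\kappa d\epsilon^5/2}.
\]
The lemma follows because $\kappa\ge1$ and $d\epsilon^5=d^{1/6}$.
\end{proof}

\paragraph{Gaussian partitions into small cells.}
We next extract the estimate that we need from Theorem~\ref{thm:MN}.

\begin{lemma}\label{lem:gauss}
Let $k\ge5$. Consider a countable Borel partition of $\R^d$, and let $\beta$ be the
total standard Gaussian measure of the sets whose measure is at most $e^{-k}$.
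Then the Gaussian area of the partition is at least $\beta\sqrt k-3/\sqrt2$.
\end{lemma}

\begin{proof}
Discard null sets. If infinitely many sets remain, merge all but finitely many of
them into a single set of measure at most $e^{-k}$. This leaves $\beta$ unchanged
and does not increase the Gaussian area. So we may assume that there are $m$ sets,
of measures $v_1,\dots,v_m>0$. If $m=1$ then $\beta=0$, so assume $m\ge2$.

Taking the product of every set with $\R^m$ preserves the measures and the
Gaussian area. We may therefore work in $\R^n$ with $n=d+m$, where
Theorem~\ref{thm:MN} applies. After an orthogonal transformation, any $m$
equidistant points have the form $b+ce_i$ with $b\in\R^n$ and $c>0$. It thus
suffices to treat a partition of the form
\[
\Omega_i=\Bigl\{x\in\R^n: x_i+a_i=\max_{j\le m}(x_j+a_j)\Bigr\},\qquad i\le m,
\]
where $a_1,\dots,a_m$ are real numbers and $\Omega_i$ has measure $v_i$.

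Every facet of $\Omega_i$ has an outer normal of the form $(e_j-e_i)/\sqrt2$. The
divergence theorem gives
\[
\E\bigl[G_i\,\one\{G\in\Omega_i\}\bigr]=-\int_{\Omega_i}\partial_i\varphi_1
=\frac1{\sqrt2}\int\varphi_1\,d|\nabla\one_{\Omega_i}| .
\]
Let $S=\{i:v_i\le e^{-k}\}$. Dropping the nonnegative contributions of the other
sets, we find that the Gaussian area is at least
\begin{equation}\label{eq:gaussarea}
\frac1{\sqrt2}\sum_{i\in S}\E\bigl[G_i\,\one\{G\in\Omega_i\}\bigr].
\end{equation}

Let $M=\max_{j\le m}(G_j+a_j)$, and let $M_0$ be its median. Since $M$ is a
$1$-Lipschitz function of $G$, the Gaussian Poincar\'e inequality gives
$\E|M-M_0|\le\E|M-\E M|\le1$. By independence,
\[
v_i\ge\Pr[G_i+a_i>M_0]\cdot\Pr\Bigl[\max_{j\ne i}(G_j+a_j)\le M_0\Bigr]
\ge\tfrac12\Pr[G_1>M_0-a_i].
\]
Put $z=\sqrt{2k}-2\ge1$. Integrating the Gaussian density over $[z,z+1]$ shows that
\[
\tfrac12\Pr[G_1>z]\ge\frac{e^{-(z+1)^2/2}}{2\sqrt{2\pi}}\ge e^{-(z+2)^2/2}=e^{-k}.
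\]
Hence $M_0-a_i\ge z$ for every $i\in S$. For such $i$, on the event $G\in\Omega_i$
we have $G_i=M-a_i\ge z-|M-M_0|$. So \eqref{eq:gaussarea} is at least
$(\beta z-1)/\sqrt2\ge\beta\sqrt k-3/\sqrt2$.
\end{proof}

Averaging over the center of the Gaussian turns this into a Euclidean bound.

\begin{lemma}\label{lem:area}
Let $1\le\kappa\le4\pi^2$. A foam whose cells are all $\kappa$-sensitive has area
at least $(1-Cd^{-1/6})\sqrt{\kappa d/2}$.
\end{lemma}

\begin{proof}
We may assume that the area $a$ is finite. By taking $C\ge27$, we may also assume
that $d^{-1/6}<1/54$ after doubling $C$. Take $t$ and $k$ from
Lemma~\ref{lem:tail}; then $k\ge\sqrt d/4\ge5$. Let $P$ be a half-open fundamental
parallelepiped of the period lattice $\Lambda$, so that $\sum_i|D_i|=|P|$. The
wall measure
\[
\nu=\frac12\sum_i\sum_{\lambda\in\Lambda}|\nabla\one_{D_i+\lambda}|
\]
is $\Lambda$-periodic. Therefore $\int_P\nu*\varphi_t=\nu(P)=a|P|$.

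Fix $y\in\R^d$, and consider the partition into the sets $(D_i+\lambda-y)/\sqrt t$.
Its Gaussian area is $\sqrt t\,(\nu*\varphi_t)(y)$. Its sets have Gaussian measures
$f_{i,t}(y-\lambda)$, where $f_{i,t}=\one_{D_i}*\varphi_t$. Let $\beta(y)$ be the
sum of those measures that are at most $e^{-k}$. By Lemma~\ref{lem:tail},
\[
\int_P\bigl(1-\beta(y)\bigr)\,dy=\sum_i\int_{\R^d}f_{i,t}\,\one\{f_{i,t}>e^{-k}\}
\le|P|\,e^{-d^{1/6}/2}.
\]
Applying Lemma~\ref{lem:gauss} for each $y$ and averaging over $P$ gives
\[
a\ge\bigl(1-e^{-d^{1/6}/2}\bigr)\sqrt{\frac kt}-\frac3{\sqrt{2t}} .
\]
Here $k/t=\frac12\kappa d\,(1-27d^{-1/6})$ and $1/\sqrt t=d^{1/4}$, which proves the
lemma.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:cubical}]
Combine Lemmas~\ref{lem:cubicalsensitive} and~\ref{lem:area}. For $\kappa=4\pi^2$
we have $\sqrt{\kappa d/2}=\pi\sqrt{2d}$.
\end{proof}

\subsection{Analysis of Theorem \ref{thm:kelvin}}

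Only the reason for sensitivity changes.

\begin{lemma}\label{lem:kelvinsensitive}
Every Borel set $D$ with $0<|D|\le1$ is $2\pi e$-sensitive.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:heat}, the density $g_t$ has finite Fisher information and finite
entropy, and
\[
h(g_t)=q\int g_t\log(1/f_t)+\log Z(t)\le qR(t)+\log|D|-(q-1)R(t)\le R(t).
\]
Inequality \eqref{eq:stam} gives $I(g_t)\ge2\pi e\,d\,e^{-2R(t)/d}$. This implies
\eqref{eq:sensitive}, since $e^{-2x}\ge1-9x^{1/3}$ for all $x\ge0$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:kelvin}]
Combine Lemmas~\ref{lem:kelvinsensitive} and~\ref{lem:area}. For $\kappa=2\pi e$
we have $\sqrt{\kappa d/2}=\sqrt{\pi ed}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:aperiodic}]
Assume that the left side is finite. The sets $D_i=E_i\cap Q_L$ of positive volume
form a foam with period lattice $L\Z^d$, in coordinates aligned with the cube. The
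traces of the functions $\one_{D_i}$ on $\partial Q_L$ are nonnegative and sum to
at most one. Hence
\[
\sum_i\Per(D_i)\le\sum_i|\nabla\one_{E_i}|(Q_L)+2dL^{d-1}.
\]
Divide by $2L^d$ and apply the lower bound just proved.
\end{proof}

\section{Tightness of the Lower Bounds}\label{sec:constructions}

We now construct foams that match the two lower bounds.

\subsection{Cubical foams from exponential clocks}

Let $Q=[0,1)^d$, and let $(u_i,T_i)_{i\ge1}$ be a Poisson process of unit intensity
on $Q\times(0,\infty)$, ordered so that $T_1<T_2<\cdots$. For a density $p$ on $Q$,
the \emph{winner for $p$} is the index that maximizes $p(u_i)/T_i$, with ties broken
in favor of the smallest index. We use the following form of the exponential clock
coupling, which is proved in Appendix~\ref{app:race}.

\begin{lemma}\label{lem:race}
The location $u_i$ of the winner for $p$ has density $p$. The winners for two
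densities $p$ and $\tilde p$ differ with probability at most
\[
\frac12\iint_{Q\times Q}\bigl|p(u)\tilde p(u')-p(u')\tilde p(u)\bigr|\,du\,du' .
\]
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:cubical}]
The function $F(x)=\prod_{j=1}^d2\sin^2(\pi x_j)$ is smooth and $\Z^d$-periodic,
and it has integral one over $Q$. For $x\in\R^d$, let $i(x)$ be the winner for the
density $u\mapsto F(x-u)$. Define
\[
\ell(x)=\lfloor x-u_{i(x)}\rfloor\in\Z^d,\qquad D=\ell^{-1}(0),
\]
where the floor is taken in each coordinate.

Almost surely, no two of $u_1,\dots,u_{d+1}$ agree in any coordinate. Then for every
$x$, at most $d$ of the numbers $F(x-u_1),\dots,F(x-u_{d+1})$ vanish. By continuity
and periodicity, $\max_{i\le d+1}F(x-u_i)/T_i$ is bounded away from zero. Since $F$
is bounded and $T_i\to\infty$, the winner exists for every $x$, and only finitely
many indices ever win. So $D\subseteq[0,2)^d$ is described by finitely many
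analytic inequalities. It is the cell of a cubical foam, because
$\ell(x+\lambda)=\ell(x)+\lambda$ for $\lambda\in\Z^d$.

Fix $v\in\R^d$. Both $D$ and $Q$ are fundamental domains of $\Z^d$, so
\[
\TV(\cU_D,\cU_D+sv)=\bigl|\{x\in D:x+sv\notin D\}\bigr|
=\int_Q\one\{\ell(x+sv)\ne\ell(x)\}\,dx .
\]
The event $\ell(x+sv)\ne\ell(x)$ requires either that $i(x+sv)\ne i(x)$, or that
some coordinate of $x-u_{i(x)}$ lie within $s\norm v$ of an integer. The
fractional part of $x-u_{i(x)}$ has density $F$. For fixed $d$ and $v$, the second
possibility therefore has probability $O(s^3)$. By Lemma~\ref{lem:race} and
periodicity, the first has probability at most
\[
\frac12\iint_{Q\times Q}\bigl|F(u)F(u'+sv)-F(u')F(u+sv)\bigr|\,du\,du'
=\frac s2\,\E\bigl|\langle v,Y-Y'\rangle\bigr|+o(s).
\]
Here $Y$ and $Y'$ are independent copies of $\nabla\log F(U)$, where $U$ has density
$F$ on $Q$. Neither estimate depends on $x$.

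Lemma~\ref{lem:tv}, Fatou's lemma and Tonelli's theorem now give
\[
\E\Bigl[\frac12\Per(D)\Bigr]
\le\sqrt{\frac\pi2}\cdot\frac12\,\E\bigl|\langle G,Y-Y'\rangle\bigr|
=\frac12\,\E\norm{Y-Y'} .
\]
Each coordinate $Y_j=2\pi\cot(\pi U_j)$ has mean zero and second moment $4\pi^2$.
Hence $\E\norm{Y-Y'}^2=8\pi^2d$, and the expected area is at most $\pi\sqrt{2d}$.
Some realization of $D$ satisfies this bound.
\end{proof}

\subsection{Voronoi cells of a random lattice}\label{sec:voronoi}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:kelvin}]
Let $B_\rho$ be the ball of radius $\rho$ about the origin, and let $r$ satisfy
$|B_r|=1$. Stirling's formula shows that
\[
\frac dr=\Bigl(1+O\Bigl(\frac{\log d}d\Bigr)\Bigr)\sqrt{2\pi ed},
\]
and that a $(d-1)$-dimensional disc of radius $r$ has area at most $C$. Let $d$ be
large, and put $\eta=d^{-1/3}$ and $\rho=r\sqrt{1+\eta^2/4}$.

Let $V$ be the Voronoi cell of the origin in the random lattice $\Lambda$, so that
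$|V|=1$. The facet of $V$ belonging to $\lambda\in\Lambda$ lies in a hyperplane at
distance $\norm\lambda/2$ from the origin. A subset of this facet of area $\alpha$
spans, with the origin, a cone of volume $\alpha\norm\lambda/(2d)$. Call the facet
\emph{far} if $\norm\lambda^2>2(1-\eta)r^2$, and \emph{near} otherwise. We cover
$\partial V$ by three parts.

\smallskip
\emph{The far facets.} Their cones have total volume at most one, so their total
area is at most
\begin{equation}\label{eq:far}
\frac{\sqrt2\,d}{r\sqrt{1-\eta}} .
\end{equation}

\emph{The near facets inside $B_\rho$.} If $\norm\lambda=sr$, the part of the facet
inside $B_\rho$ lies in a disc of radius $b(s)r$, where $b(s)^2=1+\eta^2/4-s^2/4$.
On the range $s^2\le2(1-\eta)$, the product $s^2b(s)^2$ is increasing. It is
therefore at most
\[
(1-\eta)(1+\eta+\eta^2/2)\le1-\eta^2/2 .
\]
By \eqref{eq:siegel}, the expected total area of these parts is at most
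\[
C\int_0^{\sqrt{2(1-\eta)}}b(s)^{d-1}\cdot d\,s^{d-1}\,ds
\le Cd\,(1-\eta^2/2)^{(d-1)/2}=o(1).
\]

\emph{The boundary outside $B_\rho$.} Let $B$ be the ball of radius $2^{-1/d}\rho$
about the origin. Its volume is
$\omega=\frac12(1+\eta^2/4)^{d/2}\ge\frac12e^{d^{1/3}/10}$. Let $n(x)$ count the
lattice points in $x+B$. For $x\in V$, we have $n(x)=0$ exactly when $x\notin B$.
Unfolding over the lattice gives
\[
\int_Vn=\omega,\qquad
\int_Vn^2=\omega+\sum_{\lambda\ne0}|B\cap(B+\lambda)| .
\]
By \eqref{eq:siegel}, the last sum has mean $\omega^2$. Thus
$\E\int_V(n-\omega)^2=\omega$, and so $\E|V\setminus B|\le1/\omega$.

Also by \eqref{eq:siegel}, with probability at least $1-2^{-d}$ every nonzero
lattice vector has length at least $r/2$. Assume this event, and let $\alpha$ be the
area of $\partial V\setminus B_\rho$. The cone over this set has volume at least
$\alpha r/(4d)$. At least half of that volume lies outside $B$, namely the points
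$\theta x$ with $x\in\partial V\setminus B_\rho$ and $2^{-1/d}\le\theta\le1$.
Hence $\alpha\le(8d/r)\,|V\setminus B|$, and this upper bound has mean $o(1)$.

\smallskip
By Markov's inequality, the last two parts have total area at most one with
probability tending to one. In that case \eqref{eq:far} gives
\[
\frac12\Per(V)\le\frac{d}{\sqrt2\,r\sqrt{1-\eta}}+\frac12
\le\bigl(1+Cd^{-1/3}\bigr)\sqrt{\pi ed}.\qedhere
\]
\end{proof}

\section{Conclusions}

We have shown that $A(d)\sim\pi\sqrt{2d}$ and $K(d)\sim\sqrt{\pi ed}$. The gap
between the best cubical foam and the ball bound thus splits into two factors. A
factor $\sqrt2$ is paid by every partition of high-dimensional space. A further
factor $\sqrt{2\pi/e}$ is the price of the cubic lattice, and it comes from a
one-dimensional obstruction repeated along $d$ orthogonal directions.

These results are asymptotic and do not identify an optimal foam in any fixed
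dimension. We have not optimized the relative error $d^{-1/6}$, and the
second-order terms remain open. Convex cells are asymptotically optimal for
Kelvin's problem. We do not know whether they can reach $\pi\sqrt{2d}$ in the
cubical problem.

\appendix

\section{Total-Variation Formula for the Perimeter}\label{app:tv}

\begin{proof}[Proof of Lemma~\ref{lem:tv}]
We have $\TV(\cU_D,\cU_D+sv)=\frac12\norm{\one_D(\cdot-sv)-\one_D}_1$. For an
integrable function $u$, the quotient $\norm{u(\cdot-sv)-u}_1/s$ converges as
$s\downarrow0$ to the total variation of the distributional derivative
$\partial_vu$. The limit is infinite if that derivative is not a finite measure
\citep[Chapter~3]{AFP}.

Suppose that $D$ has finite perimeter, with measure-theoretic unit normal $n_D$.
Then the total variation of $\partial_v\one_D$ equals
$\int|\langle v,n_D\rangle|\,d|\nabla\one_D|$. The formula follows from
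$\E|\langle G,n\rangle|=\sqrt{2/\pi}$ for unit vectors $n$. Conversely, if the
right side of the formula is finite, then $\partial_v\one_D$ is a finite measure for
almost every $v$. This includes a basis of $\R^d$, so $D$ has finite perimeter.
\end{proof}

\section{The Exponential Clock Coupling}\label{app:race}

\begin{proof}[Proof of Lemma~\ref{lem:race}]
For a fixed density, ties for the maximum have probability zero. A point $(u,T)$
with $p(u)>0$ wins for $p$ when the region $\{(u',T'):T'<Tp(u')/p(u)\}$ contains no
point of the process. This region has volume $T/p(u)$. By the Mecke formula, the
location of the winner has density $\int_0^\infty e^{-T/p(u)}\,dT=p(u)$.

Define
\[
J(u)=\int_Q\bigl(p(u)\tilde p(u')-p(u')\tilde p(u)\bigr)_+\,du' .
\]
Removing the positive part shows that $J(u)\ge p(u)-\tilde p(u)$. Suppose first that
$p(u)\tilde p(u)>0$. The point $(u,T)$ wins for both densities when a region of
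volume
\[
T\int_Q\max\Bigl\{\frac{p(u')}{p(u)},\frac{\tilde p(u')}{\tilde p(u)}\Bigr\}\,du'
=T\,\frac{\tilde p(u)+J(u)}{p(u)\tilde p(u)}
\]
is empty. So the density at $u$ of a point that wins for $p$ but not for $\tilde p$
is
\[
p(u)-\frac{p(u)\tilde p(u)}{\tilde p(u)+J(u)}
=\frac{p(u)J(u)}{\tilde p(u)+J(u)}\le J(u).
\]
If $p(u)\tilde p(u)=0$, this density is $p(u)$, which then equals $J(u)$. The
winners therefore differ with probability at most $\int_QJ$. This equals the stated
bound, because $p(u)\tilde p(u')-p(u')\tilde p(u)$ is antisymmetric in $u$ and $u'$.
\end{proof}

\end{document}
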